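# Exact Functional Subspace Clustering at Every Angle, with Application to Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves are often modeled as shifted or warped elements of a few low-dimensional subspaces. For this model, Bahadori, Kale, Fan and Liu (2015) stated that a greedy algorithm picks no false neighbors in noiseless data. We give a counterexample to that statement and replace it with guarantees of exact recovery under noise, using one call to the same deformation oracle per pair of curves. For arbitrary samples with covering angle $\gamma$ and noise angle $\eta$, recovery succeeds when the principal angle satisfies $\theta>2\gamma+4\eta$. No algorithm can improve this condition. For random samples from $s$-dimensional subspaces, no covering condition is needed. At every fixed $\theta>0$, with $L$ balanced clusters and deformation group $\mathcal D$, it suffices to have

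$$\min\big\{(L|\mathcal D|)^{\cot^2\theta},\ (\sin\theta)^{-(s-1)}\big\}$$

curves per cluster, up to logarithmic factors. The exponents of $|\mathcal D|$ and of $\sin\theta$ are optimal among methods based on pairwise similarities. The guarantee extends to random subspaces and to time warps that do not form a group.

## 1. Introduction

Two recordings of the same process seldom run on the same clock. Physiological signals, spoken words and traffic profiles are therefore compared after a deformation, such as a shift or a time warp, has aligned them. Even after alignment, the curves in one class vary, and a linear subspace is a natural description of that variation.

Bahadori et al. (2015) combined these ideas in *Functional Subspace Clustering* (FSC). FSC runs orthogonal matching pursuit with an oracle that finds the best deformation between two curves. Their theorem says that, without noise, FSC selects only correct neighbors if its stopping threshold satisfies

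$$\epsilon>\cos(\theta_\ell)(1+\sqrt2\,r_\ell).\tag{1}$$

Here $\theta_\ell$ is the angle from cluster $\ell$ to the other clusters and $r_\ell\le1$ is a covering radius.

Such a statement does not ensure correct clustering, since an empty graph has no false neighbors. It also does not say how many curves are needed, or how this number depends on the deformations. The authors ask for conditions for success under a random model. They also note that time warps fall outside their group assumption.

In this paper, we address these questions. Section 3 shows that (1) is not sufficient and finds the sharp worst-case condition for exact recovery (Theorem 1). It then gives our main result, exact recovery from random samples at every angle (Theorem 2), and matching lower bounds (Theorem 3). Section 4 treats shifts, warps and random subspaces. The proofs are in the appendices.

## 2. Related Work

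**Functional clustering.** Guo et al. (2020) cluster curves modulo shift and rotation and evaluate their method empirically. Aeron & Kernfeld (2015) analyze subspaces that are themselves invariant under an abelian group. They exclude false neighbors when an affinity summed over the group is below an inradius, and they suggest thresholding as future work. We know of no earlier exact recovery theorem for general deformed subspaces.

**Subspace clustering.** Without deformations, the analysis of matching pursuit by Dyer et al. (2013) was sharpened by You et al. (2016) and extended to noise by Tschannen & Bölcskei (2018). These results concern false neighbors. Heckel & Bölcskei (2015) prove exact recovery by thresholding when the affinity decreases with the sample size. Li & Gu (2021) bound the error rate of a thresholded graph for two subspaces. Wang et al. (2022) obtain noiseless exact recovery at constant affinities of at most $1/2$.

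These theorems cannot simply be applied to the list of all deformed samples. Deformed copies of one subspace may be arbitrarily close to each other, their samples are dependent, and the list may be infinite.

**Alternative approaches.** Landa & Shkolnisky (2019) estimate one low-rank covariance under unknown shifts. Fan et al. (2021) cluster and synchronize in a block model.

Our algorithm is assembled from known parts. A thresholding method with an oracle is already a baseline in Bahadori et al. (2015), and the semidefinite program is that of Ling & Strohmer (2020). Theorem 1(a) is a standard neighborhood-graph argument (cf. Arias-Castro, 2011). Our contributions are the sample bound, the impossibility results and the counterexample.

## 3. Exact Functional Subspace Clustering

We fix the model in Section 3.1, give the algorithm in Section 3.2, and state the guarantees in Section 3.3.

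### 3.1. Data Model

Let $H$ be a real separable Hilbert space, such as $L^2[0,1]$ or $\mathbb R^T$. Let $\mathcal D$ be a finite or infinite group of orthogonal operators on $H$. This includes all permutation groups. Section 4 removes the group assumption.

**Subspace assumption.** For $\ell=1,\dots,L$, where $L\ge2$, let $A_\ell:\mathbb R^s\to H$ be a linear isometry and let $S_\ell=\{dA_\ell z:d\in\mathcal D,\ z\in\mathbb R^s\}$. We observe noisy versions $Y_1,\dots,Y_n$ of

$$X_i=d_iA_{\ell(i)}z_i,\qquad d_i\in\mathcal D,\quad \|z_i\|=1.$$

The smallest cluster has $m$ members. By *random sampling* we mean that the group, subspaces and labels are fixed, and the $z_i$ are independent and uniform on the unit sphere. The deformations $d_i$ are always arbitrary.

### 3.2. Clustering with a Deformation Oracle

The oracle evaluates the similarity

$$k(V,W)=\sup_{d\in\mathcal D}|\langle V,dW\rangle|.$$

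FSC applies the oracle to regression residuals. This is unsafe, because $S_\ell$ is not closed under addition.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there are noiseless, self-expressive data and a permutation group of order two for which (1) holds and FSC selects a false neighbor.*

Appendix A gives the example. We therefore apply the oracle only to pairs of observations.

> **Algorithm 1.** Input: $Y_1,\dots,Y_n$, the number $L$, and a threshold $\epsilon$.
>
> 1. Compute $K_{ij}=K_{ji}=k(Y_i,Y_j)$ for $i<j$.
> 2. Join $i$ and $j$ if $K_{ij}>\epsilon$. Let $\mathcal L$ be the unnormalized Laplacian of this graph.
> 3. Minimize $\langle\mathcal L,Z\rangle$ over $Z\succeq0$ with $Z_{ij}\ge0$, $Z\mathbf 1=\mathbf 1$ and $\operatorname{tr}Z=L$.
> 4. Put $i$ and $j$ in the same cluster if $Z_{ij}>1/(2n)$.

The algorithm makes $\binom n2$ oracle calls and otherwise takes time polynomial in $n$. The unnormalized Laplacian matters here. Accidental alignments create uncontrolled extra edges inside a cluster, and such edges cannot decrease its eigenvalues.

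### 3.3. Analysis

On unit vectors, $\angle(V,W)=\arccos k(V,W)$ is a pseudometric: it is spherical distance modulo the isometries $\pm\mathcal D$. The *principal angle* $\theta$ is the infimum of $\angle(V,W)$ over unit vectors from different sets $S_\ell$. It equals $\min_\ell\theta_\ell$ in (1).

The *covering angle* is at most $\gamma$ if, for each $\ell$, every unit $V\in S_\ell$ has $\angle(V,X_i)\le\gamma$ for some $i$ in cluster $\ell$. The *noise angle* is at most $\eta$ if each $Y_i$ is a unit vector within spherical distance $\eta$ of $X_i$.

**Theorem 1 (arbitrary samples).**

*(a) If $\theta>2\gamma+4\eta$, Algorithm 1 with $\epsilon=\cos(\theta-2\eta)$ creates no false edge and returns the true partition.*

*(b) Let $s\ge2$, $\gamma>0$, $\eta\ge0$ and $0<\theta\le\pi/2$ satisfy $\theta<2\gamma+4\eta$. There are a countable group and a data set that is explained by two models with different partitions. Each model has two $s$-dimensional subspaces, principal angle at least $\theta$, covering angle at most $\gamma$ and noise angle at most $\eta$.*

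The proof is in Appendix B. Without noise, part (a) lowers the threshold in (1) to $\cos\theta$. Part (b) applies to every algorithm, even one that knows the group and has unlimited time.

Covering is expensive: it forces $m|\mathcal D|\ge(\sin\gamma)^{-(s-1)}$, by (4) below. Our main theorem avoids it by tolerating some false edges. Define the coherence

$$\mu_0=\max_i\ \max_{\ell\ne\ell(i)}\ \sup_{d\in\mathcal D}\|A_\ell^*dA_{\ell(i)}z_i\|\ \le\ \cos\theta .$$

For a design angle $\vartheta\in(0,\pi/2)$, set

$$M=\frac{512\,|\mathcal D|\,n}{m\sin^2\vartheta},\qquad b=M^{-2/(s-1)},$$

$$N=\big(1+(1-b)\cot^2\vartheta\big)^{(s-1)/2},\qquad t=\sqrt{1-N^{-2/(s-1)}},$$

with $b=0$ if $\mathcal D$ is infinite. Since $1-b\le\min\{1,\,2\log M/(s-1)\}$,

$$N\le\min\big\{M^{\cot^2\vartheta},\ (\sin\vartheta)^{-(s-1)}\big\}.\tag{2}$$

We say that a symmetric matrix $K$ has *error* $\zeta$ if $|K_{ij}-k(X_i,X_j)|\le\zeta$ for all $i\neq j$. This covers both noisy curves and an inexact oracle.

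**Theorem 2 (random samples).** *There is an absolute constant $C$ with the following property. Assume random sampling, $s\ge3$, $0<\delta<1$ and*

$$m\ \ge\ \frac{C}{\sin^4\vartheta}\,N\sqrt{\log(eN)}\,\log\frac n\delta .$$

*With probability at least $1-\delta$, the following holds for all deformations $d_i$ and all $K$ with error $\zeta$: if*

$$\mu_0\le(1-2\zeta/t)\cos\vartheta,$$

*then Algorithm 1 with $\epsilon=t-\zeta$ returns the true partition. In particular, without noise one may take any $\vartheta\le\theta$.*

The proof is in Appendix C. The bound does not involve the dimension of $H$, and the first term of (2) does not involve $s$. Nothing is assumed about how a subspace meets its own deformed copies.

To show that both terms of (2) are needed, we consider an easier task. The label of sample 1 is a fair coin and all other labels are known. A *similarity rule* guesses the missing label from the known labels and $K$.

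**Theorem 3 (lower bounds).** *Fix $\theta\in(0,\pi/2)$ and let $\kappa=\cot^2\theta$. In each case below there are two subspaces at angle exactly $\theta$ for which the claim holds under random sampling.*

*(a) For each $s\ge3$ there is a countable group for which every similarity rule errs with probability at least $\frac12(1-n\sin^{s-1}\theta)$, even when $\zeta=0$.*

*(b) Let $\mathcal D$ be the $D$ circular shifts of multivariate series of length $D\ge D_0(\theta)$. Let $s$ be a multiple of $D$ that is large enough given $n,D,\theta$. There are errors of size $\zeta=3/\sqrt{s\log D}$ under which every similarity rule errs with probability at least $\frac12(1-3nD^{-\kappa})$.*

*(c) In the model of (b), take $\zeta=0$ and two clusters of size $m\le D^{\kappa-\alpha}$, with $\alpha>0$ fixed. As $D\to\infty$, with probability at least $\frac12-o(1)$, FSC gives sample 1 either no neighbor or a false one, whatever its threshold.*

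The proof is in Appendix D.

**Discussion.** Theorem 2 tolerates the errors in (b). There $t\gtrsim_\theta\sqrt{\log D/s}$, so we may take $\cos\vartheta=(1+O_\theta(1/\log D))\cos\theta$. For two balanced clusters and fixed $\delta$, it follows that $O_\theta(D^{\kappa}\log^{3/2}D)$ samples suffice, while similarity rules need $\Omega(D^\kappa)$. In case (a), the upper and lower bounds differ by a factor $O_\theta(s^{3/2})$.

Theorem 3 is narrower than Theorem 1(b). It does not rule out methods that align many curves jointly.

## 4. Time Series with Shifts and Warping

Write $\Lambda=\log(nL|\mathcal D|/\delta)$ when $\mathcal D$ is finite, and assume balanced clusters.

**Shifts.** For circular shifts of series of length $T$, the oracle is an FFT cross-correlation. At any fixed angle, $\tilde O((LT)^{\cot^2\theta})$ series per cluster give exact recovery in polynomial time, for every $s\ge3$.

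Now add independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2I/T)$ and suppose $\Lambda\le T$. Gaussian tail bounds and a union bound over $i,j,d$ give $\zeta=O(\sigma(1+\sigma)\sqrt{\Lambda/T})$ with probability $1-\delta$. For fixed $\vartheta<\theta$ and $\Lambda\lesssim\log M\le s$, the theorem therefore allows $\sigma(1+\sigma)\le c\sqrt{T/s}$. The noise may be stronger than the signal.

**Warps.** Let $\mathcal D$ be any *set* of orthogonal operators, and let the oracle search a set $\mathcal E=\mathcal E^{-1}\supseteq\mathcal D\mathcal D^{-1}$. Put $\mathcal G=\mathcal D^{-1}\mathcal E\mathcal D$. Then

$$\begin{aligned}k(X_i,X_j)&\ge|\langle z_i,z_j\rangle|&&\text{if }\ell(i)=\ell(j),\\ k(X_i,X_j)&\le\sup_{g\in\mathcal G}|\langle A_{\ell(j)}^*gA_{\ell(i)}z_i,z_j\rangle|&&\text{always.}\end{aligned}\tag{3}$$

Appendix C uses nothing else about the deformations. Hence Theorem 2 holds with $\mathcal G$ replacing $\mathcal D$ in the definitions of $\theta$, $\mu_0$ and $M$.

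For example, an increasing bi-Lipschitz bijection $w$ of $[0,1]$ acts orthogonally by $f\mapsto(f\circ w)\sqrt{w'}$ (Srivastava et al., 2011). If the true warps move time by at most $\omega$, the oracle may use window $2\omega$, and separation is needed only over window $4\omega$.

**Intersecting and random subspaces.** A 1-Lipschitz function on the unit sphere of $\mathbb R^r$ exceeds its mean by $x$ with probability at most $e^{-(r-2)x^2/2}$ (Ledoux, 2001). A union bound gives, with probability $1-\delta$,

$$\mu_0\le\max_{\ell\ne\ell',\,d}\frac{\|A_\ell^*dA_{\ell'}\|_F}{\sqrt s}+\sqrt{\frac{2\Lambda}{s-2}}.$$

Theorem 2 can thus apply even when $\theta=0$.

If the subspaces are independent and uniform in $\mathbb R^T$, the same argument gives $\mu_0\le\sqrt{s/T}+\sqrt{2\Lambda/(T-2)}$. This yields conditions for success in the random subspace model:

- If $s\Lambda\le cT$, then $\log N\le\cot^2\vartheta\,\min\{\log M,s\}=O(1)$. So $O(\log(n/\delta))$ samples per cluster suffice, even for superpolynomial $|\mathcal D|$.
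- If $s/T\to\alpha\in(0,1)$, $L$ is fixed and $1\ll\log|\mathcal D|\ll T$, then $|\mathcal D|^{\alpha/(1-\alpha)+o(1)}$ samples per cluster suffice.

## 5. Conclusion and Future Work

We found the sharp worst-case condition for clustering deformed subspaces. Under random sampling, we proved exact recovery at every angle, at a cost of $|\mathcal D|^{\cot^2\theta}$ in samples that similarity methods cannot avoid.

Three questions remain. Our lower bounds match the two terms of (2), and we do not know whether $N$ is optimal when $\log|\mathcal D|\asymp s$. We do not know whether adaptive oracle calls can lower the exponent. Finally, discrete dynamic time warping does not preserve norms and needs a separate analysis.

## A. Proof of Proposition 1

Choose $\alpha\in(0,\pi/8)$ so that $c=\cos\alpha$ and $\sigma=\sin\alpha$ satisfy $(1+\sqrt2)\sigma<\epsilon<c$. Let $\mathcal D=\{I,g\}$, where $g$ swaps the first two coordinates of $\mathbb R^3$. The first cluster is

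$$Y_1=e_1,\qquad Y_2=ce_2+\sigma e_3,\qquad Y_3=(Y_1+Y_2)/\sqrt2,$$

with basis $Y_1,Y_2$. The second is $Y_4=-Y_5=e_3$. Each sample is a linear combination of the others in its cluster. We have $\cos\theta=\sigma$, and $r_\ell\le1$, so (1) holds.

FSC repeatedly picks the unused sample and deformation best correlated with the normalized residual, as long as that correlation exceeds $\epsilon$. The correlations of $Y_1$ with $Y_2,\ gY_2,\ Y_3,\ gY_3,\ e_3$ are

$$0,\quad c,\quad 1/\sqrt2,\quad c/\sqrt2,\quad 0.$$

So FSC picks $gY_2$, and the normalized residual is $\sigma e_1-ce_3$. Its absolute correlations with $Y_3,\ gY_3,\ e_3$ are $\sigma(1-c)/\sqrt2$, $0$ and $c$. Since $c>\epsilon$, the second pick is $Y_4$ or $Y_5$. ∎

The step that fails in the original proof is the assertion $E\in S_\ell$ before its Eq. (11). That vector is only known to lie in the linear span of $S_\ell$.

## B. Proof of Theorem 1

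The following criterion is due to Ling & Strohmer (2020). We include a short proof.

**Lemma 1.** *Suppose every cluster induces a graph whose Laplacian has spectral gap at least $\lambda$, and every vertex has at most $\Delta$ neighbors in other clusters. If $\lambda>4\Delta$, Algorithm 1 returns the true partition.*

*Proof.* Let cluster $\ell$ have indicator $\mathbf 1_\ell$ and size $n_\ell$. Put $P=\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^\top/n_\ell$, which is feasible, and $Q=I-P$. A feasible $Z$ is symmetric and stochastic, so $0\preceq Z\preceq I$. With $e=\operatorname{tr}(QZ)$, this gives $\|Z-P\|_F^2\le2e$.

Split $\mathcal L=\mathcal L_{\rm in}+\mathcal L_{\rm out}$ into true and false edges. Then $\langle\mathcal L_{\rm in},Z-P\rangle\ge\lambda e$. Also

$$Z-P=QZQ+P(I-Z)P+E+E^\top,$$

where $E=PZ-P=\sum_\ell\mathbf 1_\ell v_\ell^\top$ and $v_\ell=(Z\mathbf 1_\ell-\mathbf 1_\ell)/n_\ell$. The first two terms are positive semidefinite.

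The vector $v_\ell$ sums to zero, is nonpositive on cluster $\ell$, and is nonnegative elsewhere. Hence $\sum_\ell\|v_\ell\|_1=2(L-\operatorname{tr}PZ)=2e$. Since $\|\mathcal L_{\rm out}\mathbf 1_\ell\|_\infty\le\Delta$,

$$\langle\mathcal L,Z-P\rangle\ge(\lambda-4\Delta)e\ge\tfrac12(\lambda-4\Delta)\|Z-P\|_F^2 .$$

Thus $P$ is the unique minimizer. Solving the program to accuracy better than $(\lambda-4\Delta)/(8n^2)$ is enough for step 4. ∎

**Part (a).** Samples from different clusters have $\angle(Y_i,Y_j)\ge\theta-2\eta$, so they are not joined.

Within cluster $\ell$, the nonempty closed sets $\{z:\angle(A_\ell z,X_i)\le\gamma\}$ cover the sphere modulo sign, which is connected. Their intersection graph is therefore connected. If two of them meet, then $\angle(Y_i,Y_j)\le2\gamma+2\eta<\theta-2\eta$, so $i$ and $j$ are joined. Lemma 1 applies with $\Delta=0$.

**Part (b).** We glue four subspaces along finitely many directions, so that either of two pairs explains the data.

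*Directions.* Measure distances on the sphere modulo sign. Choose $0<\beta\le\gamma$ with $\theta/2+2\beta\le\gamma+2\eta$. Let $\mathcal Z_0=\{e_1\}$, and let $\mathcal Z_1$ be a finite $\beta$-net inside $\{z:|\langle z,e_1\rangle|\le\cos\theta\}$. Every point is within $\theta/2+\beta$ of $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1$.

Let $\mathcal N\supseteq\mathcal Z$ be a finite $\beta$-net inside the closed $2\eta$-neighborhood of $\mathcal Z$. Every point is within $\max\{\theta/2+\beta-2\eta,0\}+\beta\le\gamma$ of $\mathcal N$.

*The group.* Form a multigraph on the four *types* $00,01,10,11$. Join types that differ only in the second digit by an edge labeled $e_1$. Join types that differ only in the first digit by one edge labeled $z$ for each $z\in\mathcal Z_1$. Its universal cover is a labeled tree. The deck group is countable, preserves labels and types, and is transitive on each type.

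Root the tree and put a standard Gaussian vector $\xi\in\mathbb R^s$ at the root. Along an edge labeled $z$ from a parent $u$ to a child $v$, set

$$\xi_v=zz^\top\xi_u+(I-zz^\top)\xi_v',$$

where $\xi'_v$ is a fresh standard Gaussian vector. Let $H$ be the closed linear span of the coordinates of all the $\xi_v$, and put $A_vx=\langle x,\xi_v\rangle$. Each $A_v$ is an isometry, and $A_u^*A_v$ is the ordered product of the projections $zz^\top$ along the path from $u$ to $v$.

Deck transformations preserve these products. They therefore act orthogonally on $H$ by $dA_v=A_{d(v)}$. Let $\mathcal D$ be this group. Fix one vertex of each type $\tau$, with isometry $A_\tau$ and deformed subspace $S_\tau$. Two facts follow.

- If an edge labeled $z$ joins $u$ and $v$, then $A_uz=A_vz$.
- A path between types $00$ and $11$, or between $01$ and $10$, contains consecutive edges labeled $e_1$ and some $z\in\mathcal Z_1$. Its product has norm at most $|\langle e_1,z\rangle|\le\cos\theta$. So both $\{S_{00},S_{11}\}$ and $\{S_{01},S_{10}\}$ have principal angle at least $\theta$.

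*The data.* For $w\in\mathcal N$, let $z(w)$ be a nearest point of $\mathcal Z$. Choose the sign of $w$ so that $\langle w,z(w)\rangle\ge0$, and let $y(w)$ be their spherical midpoint. The observations are $A_\tau y(w)$, for all four types $\tau$ and all $w\in\mathcal N$.

Take either pair of subspaces as the model. If $\tau$ belongs to the pair, declare the clean sample to be $A_\tau w$. These samples give covering angle at most $\gamma$. Otherwise declare it to be $A_\tau z(w)$. By the first fact, this lies in a subspace of adjacent type, which belongs to the pair. In both cases the noise angle is at most $\eta$.

For $z\in\mathcal Z_1$, the observations $A_{00}e_1$ and $A_{00}z$ share a cluster in the first model. In the second they lie in $S_{01}$ and $S_{10}$. The partitions differ. ∎

**A finite group.** For $s=2$ and $\theta=\pi/(2r)$ with $r\in\mathbb N$, a finite group already gives ambiguity at $\gamma=\theta/2$ and $\eta=0$. Let $u_0,u_1\in\mathbb R^2$ be unit vectors at angle $\theta$. Let $\mathcal D$ rotate each factor of $\mathbb R^2\otimes\mathbb R^2$ independently by multiples of $2\theta$. The four points $u_i\otimes u_j$ are explained both by the subspaces $u_i\otimes\mathbb R^2$ and by the subspaces $\mathbb R^2\otimes u_j$.

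## C. Proof of Theorem 2

We verify the two conditions of Lemma 1. Write $\mu=\cos\vartheta$, $a=(s-1)/2$ and $h=1-t^2$. The definitions give

$$h=\frac{1-\mu^2}{1-\mu^2b}\ge\sin^2\vartheta,\qquad h^a=\frac1N,\qquad 1-\frac{t^2}{\mu^2}=bh .$$

In the group case, (3) holds with $\mathcal G=\mathcal D$.

**Step 1: spherical caps.** Let $U$ be one coordinate of a uniform unit vector. Put $q(x)=\Pr(|U|>x)$ and $p=q(t)$. Since $1-U^2$ has law $\mathrm{Beta}(a,\frac12)$,

$$q(x)=\frac{(1-x^2)^a}{aB(a,\frac12)}\ \mathbb E\big(1-(1-x^2)V\big)^{-1/2},\qquad V\sim\mathrm{Beta}(a,1).$$

Thus $q(x)/(1-x^2)^a$ decreases in $x$, which gives

$$q(x)\le(1-x^2)^a,\qquad q(t/\mu)\le b^ap=p/M.\tag{4}$$

Jensen's inequality bounds the expectation at $x=t$ below by $(t^2+\frac1{a+1})^{-1/2}$. Log-convexity of the gamma function gives $aB(a,\frac12)\le\sqrt{\pi(a+\frac12)}$. As $a\ge1$ and $at^2\le\log N$, we get $1/p\le3N\sqrt{\log(eN)}$. The hypothesis on $m$ therefore implies

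$$mph^2\ge(C/3)\log(n/\delta).\tag{5}$$

Finally, given $|U|>t$, the law of $(1-U^2)/h$ is that of $V$ reweighted by an increasing function. Hence

$$\mathbb E\big[1-U^2\ \big|\ |U|>t\big]\ge h\,\mathbb EV=h\,\frac{s-1}{s+1}.\tag{6}$$

**Step 2: false edges.** Fix $i$. For $j$ in another cluster and $g\in\mathcal G$, put $v_{jg}=A_{\ell(j)}^*gA_{\ell(i)}z_i$, so that $\|v_{jg}\|\le\mu_0$. An edge $ij$ requires $k(X_i,X_j)>t-2\zeta\ge\mu_0t/\mu$. By (3), it then requires

$$|\langle v_{jg},z_j\rangle|>\|v_{jg}\|\,t/\mu\quad\text{for some }g\in\mathcal G.\tag{7}$$

This event involves neither the deformations nor the errors. If $\mathcal G$ is infinite, then $t=\mu$ and (7) is impossible.

Otherwise, given $z_i$, the events (7) are independent over $j$. By (4), each has probability at most $|\mathcal G|p/M$. Their expected number is at most $n|\mathcal G|p/M\le mph/512$. By Chernoff's bound, every vertex has at most

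$$\Delta=mph/256$$

false neighbors, except with probability $ne^{-mph/1536}$.

**Step 3: the population gap.** Let $\mathcal P$ be the Markov operator that moves a unit vector $x$ to a uniform point $y$ of $\{y:|\langle x,y\rangle|>t\}$. We bound its spectrum by coupling, as in Ollivier (2009).

Given unit vectors $x,x'$, let $O$ rotate a plane containing them so that $Ox=x'$, fixing the orthogonal complement. Let $\Pi$ be the projection onto that plane. If $y$ is a step from $x$, then $Oy$ is a step from $x'$, and $\|y-Oy\|=\|x-x'\|\,\|\Pi y\|$. By (6) and $s\ge3$,

$$\mathbb E\|\Pi y\|^2=1-\frac{s-2}{s-1}\,\mathbb E\big[1-\langle x,y\rangle^2\big]\le1-\frac h4 .$$

So $\mathcal P$ multiplies Lipschitz constants by at most $\rho=1-h/8$. By the Funk–Hecke theorem, spherical harmonics form an eigenbasis of $\mathcal P$. They are Lipschitz, so $\mathcal P$ has norm at most $\rho$ on mean-zero functions in $L^2$.

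**Step 4: the sample gap.** We apply a matrix Chernoff bound twice. Fernandez & Zhu (2026) use a related argument for geometric graphs.

Let $v_i$ be independent random vectors with $\|v_i\|^2\le R$. Suppose $\Sigma=\sum_i\mathbb E\,v_i\otimes v_i$ has $\|\Sigma\|\le\nu$, and let $R/\nu\le\beta\le1$. Then

$$\Pr\Big(\Big\|\sum_i v_i\otimes v_i\Big\|>(1+\beta)\nu\Big)\le2\Big(1+\frac{\operatorname{tr}\Sigma}{\nu}\Big)e^{-\beta^2\nu/(3R)}.\tag{8}$$

This is Theorem 7.2.1 of Tropp (2015), applied with the upper bound $\Sigma\oplus\nu$. It extends to separable Hilbert spaces through increasing finite-rank compressions.

Take $\beta=h/48$. Split a cluster into sets $I,J$ with $|I|=u\ge m/2$ and $|J|\in\{u-1,u\}$. Let $B_{ij}=\mathbf 1\{|\langle z_i,z_j\rangle|>t\}$ for $i\in I$ and $j\in J$. By (3), this bipartite graph is contained in the graph of Algorithm 1. For large $C$, (5) ensures $u\ge1/\beta$ and the condition $R/\nu\le\beta$ in both uses of (8).

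First consider the functions $\phi_i=\mathbf 1\{|\langle z_i,\cdot\rangle|>t\}-p$ for $i\in I$. They satisfy $\|\phi_i\|_{L^2}^2\le p$, and Step 3 gives $\|\mathbb E\,\phi_i\otimes\phi_i\|\le p^2\rho^2$. Apply (8) with $R=p$ and $\nu=up^2\rho^2$. Outside the failure event, the Gram matrix $\Gamma$ of the $\phi_i$ has

$$\|\Gamma\|\le(1+\beta)up^2\rho^2 .$$

Next condition on such $(z_i)_{i\in I}$. For $j\in J$, let $v_j=(\phi_i(z_j))_{i\in I}$ if $\sum_iB_{ij}\le2up$, and let $v_j=0$ otherwise. These vectors are independent, with $\|v_j\|^2\le3up$ and $\mathbb E\,v_jv_j^\top\preceq\Gamma$. Apply (8) with $R=3up$ and $\nu=(1+\beta)u^2p^2\rho^2$.

Each degree of the bipartite graph is binomial. By the scalar Chernoff bound, we may also assume that all degrees are within $\beta up$ of their means. Then no $v_j$ is truncated, and

$$\|B-p\mathbf 1\mathbf 1^\top\|\le(1+\beta)up\rho .$$

Since $1/p\le n$ by (5), the three failure events have total probability $O(n)\,e^{-c\,mph^2}$ for an absolute $c>0$.

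The complete bipartite graph on $I,J$ has spectral gap at least $u-1\ge(1-\beta)u$. Comparing with $p$ times its Laplacian, Weyl's inequality shows that our bipartite graph has gap at least

$$up\,\big[1-2\beta-(1+\beta)\rho\big]\ge up\,(h/8-3\beta)\ge mph/32 .$$

Additional edges cannot reduce the gap.

**Conclusion.** A union bound over the clusters, together with Step 2, gives failure probability $O(n^2)e^{-c\,mph^2}$. By (5), this is at most $\delta$ for large $C$. Otherwise Lemma 1 applies with $\lambda=mph/32=8\Delta$. ∎

## D. Proof of Theorem 3

Now let $\mu=\cos\theta$, and let $\Gamma$ be a finite or countable group of orthogonal $s\times s$ matrices. It acts on

$$H=\mathbb R^s\oplus\big(\mathbb R^s\otimes\ell^2(\Gamma)\otimes\mathbb R^2\big)$$

by its own matrices on the first summand and by left translation of $\ell^2(\Gamma)$ on the second. For $\ell=1,2$, define

$$A_\ell z=\sqrt\mu\,z\ \oplus\ \sqrt{1-\mu}\;z\otimes e_{\rm id}\otimes e_\ell .$$

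Then

$$\langle A_\ell z,gA_{\ell'}z'\rangle=\begin{cases}\langle z,z'\rangle&\text{if }\ell=\ell'\text{ and }g=\mathrm{id},\\ \mu\langle z,gz'\rangle&\text{otherwise.}\end{cases}\tag{9}$$

The principal angle is exactly $\theta$. We may reveal $z_2,\dots,z_n$ to the rule, so that only the first row of $K$ remains informative. If its laws under the two labels are at total variation distance $v$, every rule errs with probability at least $(1-v)/2$.

**Part (a).** Take $\Gamma$ dense in $O(s)$. By (9), $K_{1j}=\mu$ under either label unless $|\langle z_1,z_j\rangle|>\mu$. By (4), this happens for some $j$ with probability at most $n\sin^{s-1}\theta$.

**Part (b).** Let $\Gamma$ shift the rows of $\mathbb R^s=\mathbb R^{D\times(s/D)}$ circularly. The action on $H$ is then the circular shift of multivariate series of length $D$.

*A Gaussian limit.* Fix $n,D$ and let $s\to\infty$. The Gram matrix of the vectors $gz_j$, for $j\ge2$ and $g\in\Gamma$, tends to the identity in probability. The joint density of finitely many coordinates of $\sqrt s\,z_1$ tends to the standard Gaussian density. By Scheffé's lemma, the conditional law of

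$$W_{jg}=\sqrt s\,\langle z_1,gz_j\rangle$$

approaches that of independent standard Gaussians in expected total variation.

Let $G(x)$ be the probability that a standard Gaussian exceeds $x$ in absolute value, and put $F(x)=1-G(x/\mu)$. In the limit, the variables $\sqrt s\,k(X_1,X_j)$ are independent. By (9), their distribution functions for different and for equal labels are

$$F_{\ne}=F^D,\qquad F_{=}=(1-G)F^{D-1}\le F_{\ne}.$$

The map $\Psi=F_{\ne}^{-1}\circ F_{=}$ carries the second law to the first, and $\Psi(x)\le x$.

*The map moves typical values very little.* Let $x_0=\mu\sqrt{\log D}$ and $x_1=\sqrt{2\kappa\log D}$, and take $x\in[x_0,x_1]$. We use two standard facts about the Mills ratio: $G(x)e^{x^2/2}$ decreases and $xG(x)e^{x^2/2}$ increases. Since $\mu^{-2}-1=1/\kappa$, the second fact gives

$$G(x)\le\mu^{-1}e^{x^2/(2\kappa)}G(x/\mu)\le(D/\mu)\,G(x/\mu).$$

For large $D$ we have $G(x)\le\frac12$, so $1-G(x)\ge e^{-2G(x)}\ge F(x)^{2D/\mu}$. Thus $F_{=}(x)\ge F(x)^{cD}$ with $c=3/\mu$.

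Put $x'=(x^2-2\mu^2\log c)^{1/2}$, which is real for large $D$. The first fact gives $G(x'/\mu)\ge c\,G(x/\mu)$. Bernoulli's inequality then gives $F(x')\le F(x)^c$. Hence $F_{\ne}(x')\le F_{=}(x)$, so $\Psi(x)\ge x'$ and

$$0\le x-\Psi(x)\le\frac{2\mu^2\log c}{x}\le\frac{2\mu\log(3/\mu)}{\sqrt{\log D}}\le\frac3{\sqrt{\log D}}.$$

*Other values are rare.* Using $\kappa/\mu^2=1+\kappa$,

$$1-F_{=}(x_1)\le e^{-x_1^2/2}+De^{-x_1^2/(2\mu^2)}=2D^{-\kappa}.$$

Also $F_{=}(x_0)\le\exp(-D\,G(\sqrt{\log D}))\le D^{-\kappa}$ for large $D$.

*The errors.* If $j$ has the same label as sample 1 and $x=\sqrt s\,k(X_1,X_j)$ lies in $[x_0,x_1]$, report $K_{1j}=K_{j1}=\Psi(x)/\sqrt s$. Report all other entries exactly. The error is at most $3/\sqrt{s\log D}$.

In the limit, the entries of the rescaled row are independent. Each same-label entry is within total variation $3D^{-\kappa}$ of the law $F_{\ne}$, and the other entries have that law. Each $j$ is a same-label entry under exactly one hypothesis. The two laws of the row are therefore within $3(n-1)D^{-\kappa}$. For large finite $s$, the expected distance is at most $3nD^{-\kappa}$.

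**Part (c).** Use the same Gaussian limit. With probability $1-o(1)$, the fewer than $m$ unscaled values $W_{j,\rm id}$ from the cluster of sample 1 have squares at most $2\log m+o(\log D)$. The $mD$ values $\mu W_{jg}$ from the other cluster have largest square at least $2\mu^2\log(mD)-o(\log D)$. Moreover,

$$\mu^2\log(mD)-\log m=(1-\mu^2)(\kappa\log D-\log m)\ge(1-\mu^2)\,\alpha\log D .$$

So, with probability $1-o(1)$, the largest correlation in (9) is one of the values scaled by $\mu$. These values are independent and identically distributed, and more than half belong to the other cluster. The sample most similar to $Y_1$ is therefore false with probability at least $\frac12-o(1)$. FSC either selects this sample first or selects nothing. ∎
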